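# THE LIMIT POINTS OF COUPLED AND DECOUPLED PENALTY METHODS FOR CONTROL COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limits of stationary points of three penalty methods for complementary $H^1$-controls: the coupled Fischer–Burmeister method and the decoupled $\ell_1$- and $\ell_2$-methods. The controls live on a bounded Lipschitz domain of any dimension (at most three for the $\ell_2$-method), and the objective is the $H^1$-cost plus a functional which is continuously differentiable on $L^2$. Weak limits of points which are stationary up to $L^2$-null residuals are shown to be strong limits. They are exactly the C-stationary points at which a weighted difference of the two controls solves a scalar equation across the switching set. For the $\ell_2$-method, C-stationarity requires the equilibrium parameter to grow more slowly than the cube of the sign parameter, and this threshold is sharp. If, in addition, the functional is twice continuously differentiable, its gradients (corrected by the residuals) are continuous and converge locally uniformly, and the Morse indices are bounded, then the limit is M-stationary.

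**Mathematics Subject Classification.** 49K20, 49M20, 90C33, 35B25.

*Keywords and phrases:* Complementarity constraints, optimal control, penalty method, stationarity, phase separation.

## 1. INTRODUCTION

Penalized versions of complementarity-constrained programs are nonconvex, so algorithms return stationary points rather than global minimizers. In finite dimensions, the feasible limits of such points are well understood. Under a constraint qualification they are C-stationary, and second-order conditions improve this to M-stationarity, see [9, 11] and, for the terminology, [15]. Both notions impose nonconvex sign conditions on two multipliers. In function spaces the multipliers converge only weakly, and such conditions are typically lost in the limit, see [8, 12].

Here, we consider two controls $u,v\in H^1(D)$ subject to $0\le u\perp v\ge0$. A coupled penalty based on the Fischer–Burmeister function was proposed for this setting in [3]. Deng, Mehlitz and Prüfert [6] compared it with a decoupled $\ell_1$-penalty and a decoupled $\ell_2$-penalty. They proved convergence of global minimizers and, for the decoupled schemes, feasibility of weak limits of stationary points. They left open whether limits of the $\ell_1$-scheme satisfy any condition on the biactive set. For the other two schemes, they expected weak stationarity at best, see Sections 4.3–4.5 of [6].

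We answer this question for all three schemes. Our setting is a bounded Lipschitz domain $D\subset\mathbb R^d$, with $d\le3$ for the $\ell_2$-scheme, and an objective which is smooth on $L^2$ apart from the $H^1$-cost with weights $\lambda_1,\lambda_2$. Stationarity may be inexact, with residuals tending to zero in $L^2$. The results are as follows.

- Weak limits of stationary points are strong limits, and they are *balanced*: the function $\sqrt{\lambda_1}u-\sqrt{\lambda_2}v$ solves a scalar Neumann problem with no measure on the switching set (Thm. 5.5). For $d=1$, this function is continuously differentiable at every switch. The condition is necessary for local optimality, but it follows neither from the strong stationarity system of [3, 6] nor from B-stationarity (Ex. 7.1).
- The limits are *exactly* the balanced C-stationary points (Thms. 5.5 and 5.6), so the three schemes have the same possible limits. For the $\ell_2$-scheme, this needs $\beta_k=o(\alpha_k^3)$, where $\alpha_k$ weights the sign constraints and $\beta_k$ the equilibrium condition. This restriction is sharp (Ex. 7.3).
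- Under the same restriction, bounded Morse indices lead to M-stationary limits if the objective is twice continuously differentiable and the gradients of its $L^2$-part, corrected by the residuals, are continuous and converge locally uniformly (Thm. 6.1). For the parabolic problem of [6] with time-independent coefficients, the limits are then strongly stationary unless one of two boundary averages of the adjoint state vanishes identically (Cor. 6.2).

The closest earlier results concern phase separation. For minimizers of segregated energies, the equation for the difference of two densities is contained in [4]. Compactness for the Gross–Pitaevskii coupling $u^2v^2$ was proved in [2, 13]. The reflection law at the interface was derived from domain variations in [2, 18], and interfaces with the same phase on both sides were excluded in [5]. Power-type couplings with bounded forcing terms are treated in [16]. These works concern uniformly bounded solutions. Their interface results for non-minimizing solutions rest on monotonicity formulas and need reaction terms which vanish together with the densities, which rules out a biactive set of positive measure for nontrivial limits. In control problems, the forcing is an adjoint state which does not vanish there and may be merely square integrable. Moreover, the $\ell_1$- and Fischer–Burmeister couplings lie outside these classes.

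Our proof uses no Almgren-type formula and no regularity theory for the interface. Its main ingredient is a heat kernel estimate which shows that the multiplier of one control cannot concentrate unless the other one does. We combine it with domain variations as in [2, 18] and with a blow-up at typical points of a measure in the spirit of [14]. The second-order argument modifies the test function of Sternberg and Zumbrun [17].

Section 2 collects notation and facts about the heat kernel. The problem, the stationarity notions, and the penalty schemes are introduced in Section 3. Section 4 contains the concentration estimate, which is used in Section 5 to characterize the limits. Second-order information is the subject of Section 6. Section 7 presents three examples, and Section 8 concludes.

## 2. NOTATION

### 2.1. Basic notation

We write $a^\pm:=\max(\pm a,0)$. The symbols $\chi_A$ and $|A|$ denote the characteristic function and the Lebesgue measure of a set $A$, and $B_r(x)$ is an open ball. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

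### 2.2. Function spaces and measures

Throughout, $D\subset\mathbb R^d$ is a bounded, connected Lipschitz domain, and $H^1_+(D)$ is the cone of non-negative functions in $H^1(D)$. Measures are finite Borel measures on $\overline D$, with total variation norm $\|\cdot\|_{\mathcal M}$. Integrable functions are identified with measures. For $u\in H^1(D)$ and a measure $\pi$, we write $\Delta u=\pi$ if
$$-\int_D\nabla u\cdot\nabla\phi\,dx=\int_{\overline D}\phi\,d\pi\qquad\forall\phi\in H^1(D)\cap C(\overline D).$$
Thus, $\Delta u\in L^2(D)$ includes the homogeneous Neumann condition. We use three facts.

**(F1)** Suppose that the left-hand side is at least $-\int\rho\phi$ for all such $\phi\ge0$, where $0\le\rho\in L^2(D)$. By the Riesz representation theorem, $\Delta u$ is then a measure with $\Delta u\ge-\rho$. From $|\Delta u|\le\Delta u+2\rho$, we obtain
$$\int|\phi|\,d|\Delta u|\le\big(\|\nabla u\|_{L^2}+2\|\rho\|_{L^2}\big)\|\phi\|_{H^1}.$$

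**(F2)** If $\Delta u\in L^2(D)$, then $u\in H^2_{\rm loc}(D)$, and Kato's inequality $\Delta u^+\ge\chi_{\{u>0\}}\Delta u$ holds. For the latter, test with $\phi\min(u^+/s,1)$ and let $s\downarrow0$.

**(F3)** If $\Delta u$ is a measure, then its absolutely continuous part vanishes a.e. on $\{u=0\}$. This is Theorem 1.1 of [1]; for $d=1$, add a dummy variable.

### 2.3. The Neumann heat kernel

Let $p_t(x,y)$ be the Neumann heat kernel of $D$, and set
$$P_t\pi(x):=\int p_t(x,y)\,d\pi(y),\qquad A_t\pi:=\int_0^tP_s\pi\,ds.$$
The kernel is symmetric and continuous up to the boundary, and $P_t1=1$. Since $D$ is an inner uniform domain whose inner metric is equivalent to the Euclidean one, there is $C_0\ge1$ with
$$C_0^{-1}t^{-d/2}e^{-C_0|x-y|^2/t}\le p_t(x,y)\le C_0t^{-d/2}e^{-|x-y|^2/(C_0t)}\tag{2.1}$$
for $x,y\in\overline D$ and $0<t\le1$, see Chapter 3 of [7]. Fix $\Lambda:=4C_0(C_0+1)\ge8$. Combining (2.1) with $2|x'-y|^2\ge|x-y|^2-2|x-x'|^2$ gives
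$$p_s(x',y)\le C(t/s)^{d/2}\,e^{C|x-x'|^2/t}\,e^{-|x-y|^2/t}\,p_t(x,y)\qquad\text{for }0<s\le 2t/\Lambda,\ t\le1.\tag{2.2}$$
For non-negative measures and $\Lambda t\le1$, the layer cake formula and (2.1) yield
$$\pi(B_r(x))\le\eta\,\pi'(B_r(x))\ \ \forall r>0\quad\Longrightarrow\quad P_t\pi(x)\le C\eta\,P_{\Lambda t}\pi'(x).\tag{2.3}$$
If $\Delta u$ is a measure, then $\partial_tP_tu=P_t\Delta u$ everywhere on $\overline D$. Hence, for almost every $x$, we have $A_1|\Delta u|(x)<\infty$ and
$$P_tu(x)=u(x)+A_t\Delta u(x)\qquad\forall t\in(0,1].\tag{2.4}$$

## 3. PROBLEM STATEMENT AND PRELIMINARIES

Writing $z=(u,v)$, we study
$$\begin{aligned}&\text{minimize}&&J(z):=F(z)+\tfrac{\lambda_1}2\|u\|_{H^1(D)}^2+\tfrac{\lambda_2}2\|v\|_{H^1(D)}^2\\&\text{subject to}&&z\in\mathbb C:=\{(u,v)\in H^1_+(D)^2\mid uv=0\text{ a.e.}\}.\end{aligned}\tag{OCP}$$

**Assumption 3.1.** We have $\lambda_1,\lambda_2>0$, and $F\colon L^2(D)^2\to\mathbb R$ is continuously Fréchet differentiable. The positive parameters $\alpha_k,\beta_k$ tend to $\infty$. Whenever the $\ell_2$-scheme is considered, $d\le3$.

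This assumption is in force from now on. It covers the problem of [6], where $D=(0,T)$ and $F(z)=\frac12\|Sz-y_{\rm d}\|^2_{L^2(\Omega)}$. There, $S$ maps boundary controls to the terminal state of a parabolic equation and is continuous on $L^2(D)^2$.

### 3.1. Optimality conditions

For $z\in\mathbb C$, let $I^{+0}:=\{u>0\}$, $I^{0+}:=\{v>0\}$, and $I^{00}:=\{u=v=0\}$. We set
$$w:=\sqrt{\lambda_1}u-\sqrt{\lambda_2}v,\qquad(f,g):=F'(z)+(\lambda_1u,\lambda_2v)\in L^2(D)^2.$$
On the biactive set $I^{00}$, the pair $(f,g)$ coincides with $F'(z)$.

**Definition 3.2.** A point $z\in\mathbb C$ is *balanced* if
$$\Delta w=\lambda_1^{-1/2}f\,\chi_{I^{+0}}-\lambda_2^{-1/2}g\,\chi_{I^{0+}}.\tag{3.1}$$
A balanced point is called

- *C-stationary* if $fg\ge0$ a.e. on $I^{00}$,
- *M-stationary* if, a.e. on $I^{00}$, either $fg=0$ or $f,g>0$,
- *S-stationary* if $f,g\ge0$ a.e. on $I^{00}$.

Passing to the variables $(\sqrt{\lambda_1}u,\sqrt{\lambda_2}v)$, **we assume $\lambda_1=\lambda_2=1$ in all proofs.** This rescales the two arguments of the penalty functions below. Every property of these functions that we use is invariant under such a rescaling, up to the values of constants.

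**Proposition 3.3.** *Each local minimizer of (OCP) is balanced and S-stationary. Each balanced S-stationary point satisfies the strong stationarity system (3.5) of [6]: we have $J'(z)z=0$, and $J'(z)h\ge0$ for all $h\in H^1_+(D)^2$ with $h_1=0$ a.e. on $I^{0+}$ and $h_2=0$ a.e. on $I^{+0}$.*

*Proof.* The map $w\mapsto(w^+,w^-)$ is continuous from $H^1(D)$ onto $\mathbb C$. A local minimizer therefore yields a local minimizer $w$ of $\frac12\|w\|_{H^1}^2+F(w^+,w^-)$. Taking directional derivatives, we find
$$l(\phi)+\int_{I^{00}}(f\phi^++g\phi^-)\ge0\quad\forall\phi\in H^1(D),\qquad l(\phi):=\int_D\nabla w\cdot\nabla\phi+\int_{I^{+0}}f\phi-\int_{I^{0+}}g\phi.$$
Hence $l$ is represented by an $L^2$-function which vanishes outside $I^{00}$. In particular, $\Delta w\in L^2(D)$, and (F3) shows $l=0$. The signs of $f$ and $g$ follow.

For $h$ as in the second claim, $\nabla u\cdot\nabla h_1+\nabla v\cdot\nabla h_2=\nabla w\cdot\nabla(h_1-h_2)$. Thus, (3.1) gives $J'(z)h=\int_{I^{00}}(fh_1+gh_2)$. This is non-negative, and it vanishes for $h=z$. $\square$

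### 3.2. The penalty schemes

The schemes of [6] minimize $J_k(z):=J(z)+\int_DW_k(z)\,dx$ with the following choices.

- **Coupled FB:** $W_k(a,b):=\frac{\alpha_k}2\varphi(a,b)^2$, where $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$.
- **Decoupled $\ell_1$:** $W_k(a,b):=\alpha_kab$, and the constraint $z\in H^1_+(D)^2$ is kept.
- **Decoupled $\ell_2$:** $W_k(a,b):=\frac{\alpha_k}2\big((a^-)^2+(b^-)^2\big)+\frac{\beta_k}2a^2b^2$.

For the $\ell_1$-scheme, stationarity refers to the usual variational inequality. Some results need the following condition:
$$\text{the scheme is FB or }\ell_1,\quad\text{or it is }\ell_2\text{ and }\beta_k/\alpha_k^3\to0.\tag{B}$$

**Definition 3.4.** A sequence $\{z_k\}\subset H^1(D)^2$ is *asymptotically stationary* if there are residuals $e_k\to0$ in $L^2(D)^2$ such that $z_k$ is a stationary point of $J_k-\langle e_k,\cdot\rangle_{L^2}$.

On the quadrant $\{a,b\ge0\}$, we have $W_k=\gamma_kW$ with $W$ independent of $k$ and homogeneous of degree $q$. The table lists $\gamma_k$, $q$, and two further exponents.

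| scheme | $\gamma_k$ | $q$ | $\kappa$ | $n$ |
|---|---|---|---|---|
| FB | $\alpha_k$ | 2 | 1 | 3 |
| $\ell_1$ | $\alpha_k$ | 2 | 0 | 1 |
| $\ell_2$ | $\beta_k$ | 4 | 1 | 2 |

Set $N(a,b):=a^\kappa b^n(a+b)^{q-1-\kappa-n}$ for $a,b>0$, and $N(a,b):=0$ otherwise.

**Lemma 3.5.** *On $(0,\infty)^2$, the following statements hold, as do those with the two variables interchanged.*

(a) *$\partial_1W\asymp N$, $\ a|\partial_{11}W|\le C\partial_1W$, and $\partial_{12}W>0$.*

(b) *$\nabla W$ is a homeomorphism of $(0,\infty)^2$ onto itself, and $\nabla^2W$ has a negative eigenvalue at each point.*

*Proof.* For $W=ab$ and $W=\frac12a^2b^2$, this is immediate. For FB, let $r:=\sqrt{a^2+b^2}$. Then
$$\varphi=-\frac{2ab}{r+a+b},\qquad\partial_1\varphi=-\frac{b^2}{r(r+a)},\qquad\nabla^2\varphi=r^{-3}\begin{pmatrix}b^2&-ab\\-ab&a^2\end{pmatrix}.$$
Together with $\nabla W=\varphi\nabla\varphi$ and $\nabla^2W=\nabla\varphi\nabla\varphi^\top+\varphi\nabla^2\varphi$, this gives (a). In terms of the polar angle $\vartheta$, the ratio $\partial_1W/\partial_2W=(1-\cos\vartheta)/(1-\sin\vartheta)$ increases strictly from $0$ to $\infty$. By homogeneity, $\nabla W$ is a homeomorphism. Finally, a vector $\eta\ne0$ orthogonal to $\nabla\varphi$ is not radial, so $\eta^\top\nabla^2W\eta=\varphi\,\eta^\top\nabla^2\varphi\,\eta<0$. $\square$

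## 4. CAN ONE MULTIPLIER CONCENTRATE WITHOUT THE OTHER?

The penalty acts on $u$ mainly where $u\le v$. Where $u\ll v$, its action on $v$ is much weaker, so the two multipliers cannot be compared pointwise. In this section, we compare their concentrations instead.

Fix $q\ge2$, $\kappa\in[0,1]$, and $n\ge1$. Unless indicated otherwise, constants depend only on these numbers and on $D$. For $u,v\in H^1_+(D)$ and $\gamma>0$, put
$$m:=\gamma u^\kappa v^{q-1-\kappa}\chi_{\{0<u\le v\}},\qquad m':=\gamma v^nu^{q-1-n}\chi_{\{0<v<u\}}.\tag{4.1}$$
We assume that $\Delta u$ and $\Delta v$ are measures and that, for some measure $\omega\ge0$,
$$\Delta u\ge m-\omega,\qquad|\Delta v|+m'\le\omega.\tag{4.2}$$

Given $M\ge2$, $L\ge1$, and $\varepsilon\in(0,\frac12]$, define
$$K:=M^{q-3/2},\qquad t_*:=(K/\gamma)^{1/(q-1)},\qquad U(x,t):=P_tu(x)+Lt,$$
and suppose $t_*\le1$. We discard the null set on which (2.4) fails for $u$ or $v$, or on which $A_1(\omega+|\Delta u|)=\infty$. Let $G$ be the set of remaining points $x$ with $m(x)>0$ and
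$$A_t\omega(x)\le\varepsilon\big(A_tm(x)+Lt\big)\qquad\forall t\in(0,t_*].\tag{4.3}$$

For $x\in G$, the function $\Sigma(t):=A_t(\Delta u+\omega)(x)+Lt$ is nondecreasing and dominates $A_tm(x)+Lt$. Moreover, $U(x,t)=u(x)+\Sigma(t)-A_t\omega(x)$ and $A_t\omega(x)\le\varepsilon\Sigma(t)$. For $0<s\le t\le t_*$, it follows that
$$u(x)\le U(x,s)\le2U(x,t),\qquad A_tm(x)\le2U(x,t),\qquad A_t\omega(x)\le2\varepsilon U(x,t).\tag{4.4}$$
The strength of the penalty at $x\in G$ on the time scale $t$ is measured by
$$Z(x,t):=\gamma t\,v(x)^{q-1-\kappa}\min\big(U(x,t),v(x)\big)^{\kappa-1}\ \ge\ \gamma t\,v(x)^{q-2}.$$

**Lemma 4.1.** *There is $K_0\ge1$, and for each $M\ge2$ there is $\varepsilon(M)>0$, with the following property. If $\varepsilon\le\varepsilon(M)$, $x\in G$, $t\le t_*$, $U(x,t)\le Mv(x)$, and $Z(x,t)\ge K_0$, then*
$$P_{t/\Lambda}u(x)\le\Lambda^{-2}U(x,t).$$

*Proof.* Abbreviate $h:=v(x)$, $U:=U(x,t)$, $Z:=Z(x,t)$, and $s:=t/\Lambda$. Averaging (2.2) over the times in $[t/2,t]$ shows $tP_s\pi(x)\le CA_t\pi(x)$ for each measure $\pi\ge0$. Since also $P_sA_s\omega\le A_t\omega$, (4.4) gives
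$$tP_sm(x)\le CU,\qquad tP_s\omega(x)+P_sA_s\omega(x)\le C\varepsilon U.\tag{4.5}$$
We split the integral $P_su(x)=\int p_s(x,y)u(y)\,dy$ into four parts.

*The far part.* Let $B:=D\cap B_{R\sqrt t}(x)$. By (2.2), the set $D\setminus B$ contributes at most $Ce^{-R^2}U$. Fix $R$ such that this is at most $\frac13\Lambda^{-2}U$.

*The exceptional part.* For $\varepsilon\le1/(4M)$ and $t'\le t$, we have $|P_{t'}v(x)-h|\le A_t\omega(x)\le h/2$. Apply (2.2) to the pairs of times $(s,t)$ and $(s/\Lambda,s)$. This yields $C_1\ge2$, independent of $M$, with
$$P_su\le C_1U,\qquad 2h/C_1\le P_sv\le C_1h/2\qquad\text{on }B.$$
By (2.4) and (4.2), $u\le P_su+A_s\omega$ and $|v-P_sv|\le A_s\omega$ a.e. Let
$$X:=\{y\in B\mid A_s\omega(y)>\min(U,h)/C_1\}.$$
Since $\min(U,h)\ge U/M$, we have $u\le(C_1^2M+1)A_s\omega$ on $X$. By (4.5), $X$ contributes at most $C_M\varepsilon U$. On $B\setminus X$, we have
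$$u\le2C_1U,\qquad h/C_1\le v\le C_1h.$$

*The part of $B\setminus X$ where $0<u\le v$.* Here $u\le2C_1\min(U,h)$. As $\kappa\le1$, this implies $tm\ge cZu$. By (4.5), the contribution is at most $CU/K_0$, with $C$ independent of $M$.

*The part of $B\setminus X$ where $u>v$.* If this set has positive measure, then $U\ge h/(2C_1^2)$, and so $\gamma th^{q-2}\ge cZ\ge c$. On this set, $1<u/v\le2C_1^2M$, which gives $u\le C_Mt\,m'$. By $m'\le\omega$ and (4.5), the contribution is at most $C_M\varepsilon U$.

It remains to choose first $K_0$ and then $\varepsilon(M)$. $\square$

**Lemma 4.2.** *If $M\ge\max(2,K_0^2)$ and $\varepsilon\le\varepsilon(M)$, then*
$$\int_G(m-4K_0L)^+\,dx\le CM^{-1/2}\|\Delta u\|_{\mathcal M}.$$

*Proof.* For $x\in G$, let $\tau=\tau(x)$ be the smallest positive solution of
$$\gamma\tau\,U(x,\tau)^{q-2}=K.\tag{4.6}$$
It exists and satisfies $\tau\le t_*$, because $U(x,t)\ge t$.

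*Step 1: a pointwise bound.* Put $h:=v(x)$, $t_i:=\Lambda^{-i}\tau$, and $U_i:=U(x,t_i)$. We claim that
$$u(x)\le U_0/2,\qquad m(x)\le K_0^2M^{-1/2}U_0/\tau+2K_0L.\tag{4.7}$$
If $U_0\ge Mh$, then $u(x)\le h\le U_0/2$ and $m(x)\le\gamma h^{q-1}\le KM^{1-q}U_0/\tau=M^{-1/2}U_0/\tau$.

Now let $U_0<Mh$. By (4.6), $Z(x,t_i)\ge\Lambda^{-i}M^{1/2}$. As long as $Z(x,t_i)\ge K_0$, Lemma 4.1 gives inductively
$$U_{i+1}\le\Lambda^{-2}U_i+Lt_{i+1}\le U_i/2.$$
Since $U_i\ge u(x)>0$, there is a first index $j$ with $Z(x,t_j)<K_0$. It satisfies
$$j\ge1,\qquad\Lambda^{-j}<K_0M^{-1/2},\qquad U_j/t_j\le\Lambda^{-j}U_0/\tau+2L.$$
From $u(x)\le\min(U_j,h)$, we obtain $m(x)\le Z(x,t_j)U_j/t_j\le K_0U_j/t_j$. This proves (4.7).

By (4.7) and (2.4), $U_0\le2(U_0-u(x))\le2A_\tau|\Delta u|(x)+2L\tau$. Therefore,
$$m(x)-4K_0L\le2K_0^2M^{-1/2}\,\tau(x)^{-1}A_{\tau(x)}|\Delta u|(x).\tag{4.8}$$

*Step 2: integration.* In view of (4.8) and Fubini's theorem, it suffices to show
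$$\int_G\frac1{\tau(x)}\int_0^{\tau(x)}p_s(x,y)\,ds\,dx\le C\qquad\forall y\in\overline D.\tag{4.9}$$
Let $x,x'\in G$ have times $\tau,\tau'$ with $\tau'\le\tau/\Lambda$. By (4.4) and (2.2),
$$U(x',\tau')\le2U(x',\tau/\Lambda)\le Ce^{C|x-x'|^2/\tau}U(x,\tau).$$
Now (4.6) implies $\log(\tau/\tau')\le C(1+|x-x'|^2/\tau)$. This bound is trivial if $\tau/\Lambda<\tau'\le\tau$.

Set $G_j:=\{x\in G\mid2^{-j-1}<\tau(x)\le2^{-j}\}$ and, for nonempty $G_j$, $b_j:=2^j\operatorname{dist}(y,G_j)^2$. The last bound gives $|j-j'|\le C(1+b_j+b_{j'})$. Hence, for each $b\ge0$, at most $C(1+b)$ indices satisfy $b_j\le b$. By (2.1), $G_j$ contributes at most $Ce^{-cb_j}$ to (4.9). Summation proves (4.9). $\square$

For a sequence of measures $\omega_k\ge0$ and a compact set $E\subset\overline D$, we define the *concentration*
$$\mathfrak c(\omega_k;E):=\inf_{O,\,L}\ \limsup_{k\to\infty}\,(\omega_k-L\,dx)^+(O).$$
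The infimum is taken over all $L\ge0$ and all relatively open sets $O\subset\overline D$ containing $E$. This quantity is monotone, subadditive, and positively homogeneous in the sequence. It vanishes for equi-integrable sequences of functions.

**Theorem 4.3.** *For each $\delta>0$, there is $C_\delta$ with the following property. Let $(u_k,v_k,\gamma_k,\omega_k)$ satisfy (4.1) and (4.2), where $\gamma_k\to\infty$ and $\sup_k\|\omega_k\|_{\mathcal M}<\infty$. Then, for each compact $E\subset\overline D$,*
$$\mathfrak c(m_k;E)\le\delta\sup_k\|\Delta u_k\|_{\mathcal M}+C_\delta\,\mathfrak c(\omega_k;E).$$

*Proof.* We first show that, for a measure $\pi\ge0$ and $0\le m\in L^1(D)$,
$$\varepsilon\int_Ym\,dx\le\|\pi\|_{\mathcal M},\qquad Y:=\{x\mid A_t\pi(x)>\varepsilon A_tm(x)\text{ for some }t>0\}.\tag{4.10}$$
Hopf's maximal ergodic lemma, see [10], states the following. If $T$ is a positive contraction on $L^1$ and $\psi\in L^1$, then $\psi$ has a non-negative integral over the set $\{\sup_j\sum_{i<j}T^i\psi>0\}$. Take $T:=P_s$ and $\psi:=A_s(\pi-\varepsilon m)$, and call this set $Y_s$. The partial sums equal $A_{js}(\pi-\varepsilon m)$, and the lemma gives $\varepsilon\int_{Y_s}s^{-1}A_sm\le\|\pi\|_{\mathcal M}$. Along $s=2^{-l}\to0$, the sets $Y_s$ increase to $Y$ up to a null set, and $s^{-1}A_sm\to m$ in $L^1(D)$. This proves (4.10).

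Choose $M$ so large that the factor in Lemma 4.2 is at most $\delta$, and let $\varepsilon:=\varepsilon(M)$. Fix $O\supset E$ and $L_0\ge0$. Let $O'$ be a neighborhood of $E$ at positive distance from $\overline D\setminus O$, and let $\pi_k$ be the restriction of $(\omega_k-L_0\,dx)^+$ to $O$. Since $t_*\to0$ as $k\to\infty$, (2.1) shows that, for large $k$,
$$A_t\omega_k\le A_t\pi_k+(L_0+1)t\qquad\text{on }O'\text{ for all }t\le t_*.$$
Take $L:=(L_0+1)/\varepsilon$. Each point of $O'$ which violates (4.3) then lies in the set $Y$ associated with $\pi_k$ and $m_k$. Lemma 4.2 and (4.10) give
$$\int_{O'}(m_k-4K_0L)^+\,dx\le\delta\|\Delta u_k\|_{\mathcal M}+\varepsilon^{-1}(\omega_k-L_0\,dx)^+(O).$$
The claim follows with $C_\delta:=\varepsilon^{-1}$. $\square$

## 5. LIMITS OF STATIONARY POINTS

In Sections 5.1–5.3, $z_k=(u_k,v_k)$ is an asymptotically stationary sequence for one of the three schemes, and $z_k\rightharpoonup z=(u,v)$ in $H^1(D)^2$. Each statement has a counterpart with the two controls interchanged, which we use without comment.

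### 5.1. A priori estimates

The functions $(f_k,g_k):=F'(z_k)+z_k-e_k$ converge to $(f,g):=F'(z)+z$ in $L^2(D)^2$. Stationarity reads
$$\Delta u_k=f_k+\xi_k,\qquad\Delta v_k=g_k+\zeta_k,\qquad\xi_k,\zeta_k\in L^2(D).\tag{5.1}$$
For FB and $\ell_2$, we have $(\xi_k,\zeta_k)=\nabla W_k(z_k)$. For $\ell_1$, we have $\xi_k\le\partial_1W_k(z_k)$, with equality a.e. on $\{u_k>0\}$.

In the last case, square integrability is the usual dual estimate for the obstacle problem. Indeed, $u_k$ is the limit, as $j\to\infty$, of the solutions $y$ of $-\Delta y+y-jy^-=u_k-f_k-\partial_1W_k(z_k)$. Testing with $jy^-$ bounds $jy^-$ in $L^2(D)$.

For all three schemes,
$$\xi_k\le-c\alpha_ku_k^-\ \text{ on }\{u_k<0\},\qquad\xi_k\ge-C\alpha_kv_k^-\ \text{ on }\{u_k>0\},\qquad u_k\xi_k+v_k\zeta_k\ge2W_k(z_k).\tag{5.2}$$
For FB, note that $\max(a^-,b^-)\le\varphi(a,b)\le2(a^-+b^-)$ outside the open quadrant. Moreover, $-2\le\partial_1\varphi\le0$, and $\partial_1\varphi\le-1$ if $a<0$.

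We set $(\hat u_k,\hat v_k):=(u_k^+,v_k^+)$ if (B) holds, and $(\hat u_k,\hat v_k):=(|u_k|,|v_k|)$ otherwise.

**Lemma 5.1.** *We have $z\in\mathbb C$, $u_k^-\to0$ in $H^1(D)$, and $\sup_k\alpha_k\|u_k^-\|_{L^2}<\infty$. There are non-negative functions $\rho_k$, bounded in $L^2(D)$, and $\eta_k\to0$ in $L^1(D)$ such that*
$$\Delta(\hat u_k-s)^+\ge\big(c\gamma_kN(\hat u_k,\hat v_k)-\rho_k\big)\chi_{\{\hat u_k>s\}}\qquad\forall s\ge0,\tag{5.3}$$
$$\xi_k^+\le C\gamma_kN(\hat u_k,\hat v_k)+\rho_k\chi_{\{u_k=0<v_k\}}+\eta_k.\tag{5.4}$$

*Proof.* Testing (5.1) with $u_k^-$ gives $\int|\nabla u_k^-|^2+\int|\xi_k|u_k^-=\int f_ku_k^-$. By (5.2), this proves the claims on $u_k^-$, and also $\int|\xi_k|u_k^-\le C/\alpha_k$. Testing with $z_k$ bounds $\int W_k(z_k)$, so Fatou's lemma yields $z\in\mathbb C$.

Let $\rho_k:=|f_k|+|g_k|+C\alpha_k(u_k^-+v_k^-)$. Then (5.3) follows from (F2), Lemma 3.5, and (5.2). If (B) fails, we use $(|u_k|-s)^+=(u_k-s)^++(-u_k-s)^+$ and $\xi_k\operatorname{sign}u_k\ge c\beta_k|u_k|v_k^2$.

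We turn to (5.4). For FB, $\xi_k\le0$ outside $\{u_k,v_k>0\}$. For $\ell_1$, $\xi_k\le0$ on $\{v_k=0\}$, and $\xi_k=-f_k$ a.e. on $\{u_k=0\}$. For $\ell_2$, $\xi_k^+\le C\beta_ku_k^+v_k^2$. Hence, we may take $\eta_k=0$ except for the $\ell_2$-scheme under (B), where we take $\eta_k:=C\beta_k|u_k|(v_k^-)^2$. In that case,
$$|\zeta_k|v_k^-\ge c(\alpha_k+\beta_ku_k^2)(v_k^-)^2\ge c\sqrt{\alpha_k\beta_k}\,|u_k|(v_k^-)^2,$$
and so $\|\eta_k\|_{L^1}\le C(\beta_k/\alpha_k^3)^{1/2}\to0$. $\square$

By (5.3) and (F1), the measures $\Delta\hat u_k$ are bounded, and $\gamma_kN(\hat u_k,\hat v_k)$ is bounded in $L^1(D)$. Furthermore, $\Delta u$ is a measure which is bounded below by an $L^2$-function.

### 5.2. Strong convergence

**Lemma 5.2.** *Let $E\subset\overline D$ be compact with $|\Delta v|(E)=0$. Assume that $\xi_k^+\to0$ in measure on $E$ and that*
$$\lim_{L\to\infty}\limsup_{k\to\infty}|E\cap\{\gamma_k\hat v_k>L\}|=0.$$
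*Then $\Delta u(E)\le\int_Ef\,dx$.*

*Proof.* Fix $L\ge1$ and put
$$s_k:=L/\gamma_k,\qquad\tilde v_k:=(\hat v_k-s_k)^+,\qquad\vartheta_k:=L(\hat u_k+\hat v_k)^{q-2}.$$
The sequence $\vartheta_k$ is equi-integrable, since $q\le4$ and $z_k$ converges in $L^2(D)^2$. Let $m_k,m_k'$ be given by (4.1) for $(\hat u_k,\tilde v_k,\gamma_k)$. Then
$$cm_k\le\gamma_kN(\hat u_k,\hat v_k)\le C(m_k+m_k'+\vartheta_k),\qquad m_k'\le C\gamma_kN(\hat v_k,\hat u_k)\chi_{\{\hat v_k>s_k\}}+C\vartheta_k.$$
The first inequality follows from $\tilde v_k\le\hat v_k$. For the other two, use $\tilde v_k\asymp\hat v_k$ and $n\ge\kappa$ on $\{\hat v_k>2s_k\}$, and use $n\ge1$ on the complement.

Define $\nu_k:=\Delta\tilde v_k+\rho_k\chi_{\{\hat v_k>s_k\}}$. By (5.3), $\nu_k\ge c\gamma_kN(\hat v_k,\hat u_k)\chi_{\{\hat v_k>s_k\}}$, and the total masses of the $\nu_k$ are bounded. After multiplying $\gamma_k$ in (4.1) by a small constant, (4.2) therefore holds with $\omega_k:=C(\nu_k+\rho_k+\vartheta_k)$.

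Test $\nu_k$ with a smooth cut-off function which equals $1$ near $E$. Let $k\to\infty$, and then shrink the support to $E$. Since $\tilde v_k\rightharpoonup v$ and $|\Delta v|(E)=0$, we obtain
$$\mathfrak c(\omega_k;E)\le C\,\mathfrak c(\nu_k;E)\le C\limsup_k|E\cap\{\gamma_k\hat v_k>L\}|^{1/2}.$$
By (5.4) and Theorem 4.3, $\mathfrak c(\xi_k^+;E)\le C\delta+C(1+C_\delta)\,\mathfrak c(\omega_k;E)$, with constants independent of $L$. Letting $L\to\infty$ and then $\delta\to0$ gives $\mathfrak c(\xi_k^+;E)=0$.

Finally, let $O\supset E$ be relatively open, let $L'\ge0$, and let $\phi$ be smooth with $\chi_E\le\phi\le\chi_O$. Since $\xi_k^+\to0$ in measure on $E$,
$$\int\phi\,d\Delta u-\int\phi f=\lim_k\int\phi\,\xi_k\le\limsup_k\int_O(\xi_k^+-L')^++L'|O\setminus E|.$$
Choose $L'$ and $O$ such that the first term on the right is small, and then shrink $O$ to $E$. $\square$

**Proposition 5.3.** *We have $z_k\to z$ in $H^1(D)^2$ and $\int W_k(z_k)\to0$. Moreover,*
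$$\Delta u=f\chi_{I^{+0}}+\sigma_u,\qquad\Delta v=g\chi_{I^{0+}}+\sigma_v,\tag{5.5}$$
*where $\sigma_u,\sigma_v\ge0$ are singular with respect to Lebesgue measure and mutually absolutely continuous, and $P_t(u+v)\to0$ in $L^1(\sigma_u)$ as $t\downarrow0$. For $\phi\in C^\infty(\overline D)$ and $X\in C_c^\infty(D;\mathbb R^d)$,*
$$\int\nabla u\cdot\nabla(\phi u)=-\int\phi uf,\tag{5.6}$$
$$\int\Big(\tfrac12|\nabla z|^2\operatorname{div}X-\nabla u\cdot X'\nabla u-\nabla v\cdot X'\nabla v\Big)=\int X\cdot(f\nabla u+g\nabla v),\tag{5.7}$$
*where $X'$ is the Jacobian of $X$.*

*Proof.* Let $\Delta u=a_u+\sigma_u$ and $\Delta v=a_v+\sigma_v$ be the Lebesgue decompositions. The singular parts are non-negative. If $E$ is compact with $|E|=\sigma_v(E)=0$, then Lemma 5.2 gives $\sigma_u(E)=0$. By inner regularity and symmetry, $\sigma_u$ and $\sigma_v$ are mutually absolutely continuous.

By (F3), $a_u=0$ a.e. outside $I^{+0}$, and $a_v=0$ a.e. outside $I^{0+}$. Let $E\subset I^{+0}$ be compact with $(\sigma_u+\sigma_v)(E)=0$, so that $|\Delta v|(E)=0$. On $E$, we have $\hat u_k\to u>0$ and $\hat v_k\to0$ in measure. Since $\gamma_kN(\hat v_k,\hat u_k)$ is bounded in $L^1(D)$, the functions $\gamma_k\hat v_k^\kappa\chi_{\{\hat v_k>0\}}$ are bounded in measure on $E$. Because $\kappa\le1$ and $\kappa<n$, the assumptions of Lemma 5.2 follow from this and (5.4). Hence $a_u\le f$ a.e. on $I^{+0}$.

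We have $P_tu\to u$ in $H^1(D)$. By (F1), $P_tu$ thus converges in $L^1(|\Delta u|+|\Delta v|+dx)$ to some $u^*\ge0$, which equals $u$ Lebesgue-a.e. Consequently,
$$0=-\int\nabla u\cdot\nabla v=\int ua_v+\int u^*\,d\sigma_v=\int u^*\,d\sigma_v.$$
So $u^*$ vanishes $\sigma_v$-a.e., and therefore $\sigma_u$-a.e. This proves the claim on $P_t(u+v)$. It also gives (5.6) with $a_u$ in place of $f$. Taking $\phi=1$ and using (5.1) and (5.2), we find
$$\int|\nabla z|^2=-\int(ua_u+va_v)\ge-\int(uf+vg)\ge\limsup_k\int\big(|\nabla z_k|^2+2W_k(z_k)\big).$$
By weak lower semicontinuity, equality holds throughout. This yields the two convergences and $a_u=f$ a.e. on $I^{+0}$.

Finally, multiply the equations (5.1) by $X\cdot\nabla u_k$ and $X\cdot\nabla v_k$, and integrate by parts. In all three schemes, $\xi_k\nabla u_k+\zeta_k\nabla v_k=\nabla[W_k(z_k)]$ a.e. We obtain (5.7) for $z_k,f_k,g_k$ with the additional term $-\int W_k(z_k)\operatorname{div}X$ on the right. Passing to the limit completes the proof. $\square$

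### 5.3. The singular multipliers coincide

**Proposition 5.4.** *We have $\sigma_u=\sigma_v$.*

*Proof.* Write $\sigma:=\sigma_u$, $\sigma_v=\theta\sigma$, and $\varrho:=1+|f|+|g|$. For $\sigma$-almost every $x_0\in\overline D$, the number $\theta_0:=\theta(x_0)$ lies in $(0,\infty)$ and, with $B_r:=B_r(x_0)$,
$$\int_{B_r\cap D}\varrho^2\,dx+\int_{B_r}|\theta-\theta_0|\,d\sigma=o(\sigma(B_r))\quad\text{as }r\downarrow0,\tag{5.8}$$
$$\liminf_{t\downarrow0}P_t(u+v)(x_0)=0,\qquad A_1\varrho(x_0)<\infty.\tag{5.9}$$
Here, (5.8) is the differentiation theorem for Radon measures. The first part of (5.9) follows from Proposition 5.3. The second holds because (F1) gives
$$\int A_1\varrho\,d\sigma\le C\int_0^1\|P_s\varrho\|_{H^1}\,ds\le C\int_0^1s^{-1/2}\,ds.$$
We fix such a point and show $\theta_0=1$. By (5.9) and $\partial_tP_tu=P_t\Delta u$, we have
$$P_tu(x_0)=A_t\Delta u(x_0),\qquad P_tv(x_0)=A_t\Delta v(x_0).\tag{5.10}$$

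*Step 1: choice of scales.* By (5.8), $r^{-d}\sigma(B_r)\to\infty$. Almost maximizing this quotient over $r\ge1/j$, we find $r_j\to0$ with
$$\sigma(B_r)\le2(r/r_j)^d\sigma(B_{r_j})\qquad\forall r\ge r_j.$$
Put $t_j:=r_j^2$ and $a_j:=A_{t_j}\sigma(x_0)\in(0,\infty)$. By (2.1), $P_s\sigma(x_0)\asymp r_j^{-d}\sigma(B_{r_j})$ as long as $s/t_j$ stays in a compact subset of $(0,\infty)$. For fixed $T,R>0$, it follows that
$$A_{Tt_j}\sigma(x_0)\asymp a_j,\qquad r_j^{2-d}\sigma(B_{Rr_j})\le C_Ra_j.\tag{5.11}$$

Since $\sigma_v(B_r)\asymp\sigma(B_r)$ for all $r>0$, (2.3) shows that $A_{Tt_j}\sigma_v(x_0)\asymp a_j$ as well. Next, apply (2.3) to the restriction of $\varrho^2$ to a small ball. The rest of $\varrho^2$ contributes $o(1)$, while $P_s\sigma(x_0)\to\infty$. Thus, (5.8) gives $P_s(\varrho^2)(x_0)=o(P_{\Lambda s}\sigma(x_0))$ as $s\downarrow0$. Together with (5.10), we obtain, for fixed $T>0$ and $j\to\infty$,
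$$A_{Tt_j}(\varrho^2)(x_0)=o(a_j),\qquad t_j=o(a_j),\qquad P_{Tt_j}u(x_0)\asymp a_j\asymp P_{Tt_j}v(x_0).\tag{5.12}$$

*Step 2: blow-up.* On $D_j:=(D-x_0)/r_j$, define
$$(u^j,v^j):=a_j^{-1}z(x_0+r_j\,\cdot),\qquad\varrho^j:=t_ja_j^{-1}\varrho(x_0+r_j\,\cdot).$$
Along a subsequence, $D_j$ converges to a connected open set $D_\infty$. This is $\mathbb R^d$ if $x_0\in D$. Otherwise, it is the epigraph of the locally uniform limit of the rescaled Lipschitz graphs. By (5.8), (5.11), and (5.12), we have for each $R$
$$\|\varrho^j\|_{L^2(D_j\cap B_R(0))}\to0,\qquad|\Delta(\theta_0u^j-v^j)|(B_R(0))\to0.\tag{5.13}$$

We know that $u\le P_{t_j}u+A_{t_j}\varrho$ a.e. On $B_{Rr_j}$, the first term is at most $C_Ra_j$ by (2.2) and (5.12). For the second term, Jensen's inequality and (2.1) give
$$r_j^{-d}\int_{D\cap B_{Rr_j}}(A_{t_j}\varrho)^2\le C_Rt_jP_{t_j}A_{t_j}(\varrho^2)(x_0)\le C_Rt_jA_{2t_j}(\varrho^2)(x_0)=o(a_j^2).$$
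Hence, $u^j$ is bounded in $L^2(D_j\cap B_R(0))$. On the other hand, (2.2) and (5.12) show
$$ca_j\le P_{t_j}u(x_0)\le Cr_j^{-d}\int_{D\cap B_{Rr_j}}u+Ce^{-R^2/\Lambda}a_j.$$
So $\int_{D_j\cap B_R(0)}u^j\ge c$ for some fixed $R$. The same holds for $v^j$.

By (5.6), the rescaled functions satisfy Caccioppoli's inequality. Along a subsequence, they converge weakly in $H^1_{\rm loc}(D_\infty)$ to $u^\infty,v^\infty\ge0$ with $u^\infty v^\infty=0$. Neither limit vanishes identically, since the $L^2$-bounds prevent a loss of $L^1$-mass at $\partial D_\infty$. By (5.13), $H:=\theta_0u^\infty-v^\infty$ is harmonic in $D_\infty$. It changes sign, and $u^\infty=H^+/\theta_0$, $v^\infty=H^-$.

The convergence is strong in $H^1_{\rm loc}(D_\infty)$. Indeed, for $\phi\in C_c^\infty(D_\infty)$, (5.6) gives
$$\int\phi|\nabla u^j|^2\to-\int u^\infty\nabla u^\infty\cdot\nabla\phi=\int\phi|\nabla u^\infty|^2,$$
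where the equality follows by testing $\Delta H=0$ with $\phi H^+$. The argument for $v^j$ is the same.

*Step 3: conclusion.* Let $\mathcal T:=\frac12|\nabla H|^2\operatorname{div}X-\nabla H\cdot X'\nabla H$ for $X\in C_c^\infty(D_\infty;\mathbb R^d)$. Passing to the limit in the rescaled identity (5.7) yields $\theta_0^{-2}\int_{\{H>0\}}\mathcal T+\int_{\{H<0\}}\mathcal T=0$. Since $H$ is harmonic, we also have $\int\mathcal T=0$. Hence
$$(\theta_0^{-2}-1)\int_{\{H>0\}}\mathcal T=0.$$
By the boundary point lemma, $H$ has a zero in $D_\infty$ at which $\nabla H\neq0$. Take $X:=\phi\nabla H$, where $\phi\ge0$ is positive at this zero and supported near it. The divergence theorem gives $\int_{\{H>0\}}\mathcal T=\frac12\int_{\{H=0\}}\phi|\nabla H|^3\,d\mathcal H^{d-1}>0$. Thus, $\theta_0=1$. $\square$

### 5.4. Characterization of the limits

**Theorem 5.5.** *Let $\{z_k\}$ be asymptotically stationary for one of the three schemes, and let $z_k\rightharpoonup z$ in $H^1(D)^2$.*

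(a) *We have $z_k\to z$ in $H^1(D)^2$ and $J_k(z_k)\to J(z)$, and $z$ is feasible and balanced.*

(b) *If (B) holds, then $z$ is C-stationary.*

*If $F$ is convex, then every asymptotically stationary sequence is bounded, and hence relatively compact, in $H^1(D)^2$.*

*Proof.* Part (a) follows from Propositions 5.3 and 5.4 by subtracting the equations (5.5).

For (b), it suffices by symmetry to show that $Y:=I^{00}\cap\{f<0<g\}$ is a null set. Along a subsequence, the functions $\chi_{\{u_k<0\}}$, $\chi_{\{v_k>0\}}$, and $\alpha_ku_k^-$ converge weakly in $L^2(D)$ to non-negative limits $\chi'$, $\chi''$, and $\rho'$. By (F2) and (5.2),
$$\Delta u_k^-\ge-f_k\chi_{\{u_k<0\}},\qquad\Delta v_k^+\ge g_k\chi_{\{v_k>0\}}-C\alpha_ku_k^-.$$
The first inequality gives $f\chi'\ge0$. So $|Y\cap\{u_k<0\}|\to0$, and hence $\rho'=0$ on $Y$. The second inequality and (5.5) then give $g\chi''\le0$ a.e. on $Y$. So $|Y\cap\{v_k>0\}|\to0$.

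Under (B), we have $\hat v_k=v_k^+$. By (5.4), Lemma 5.2 therefore applies to each compact $E\subset Y$ with $\sigma_u(E)=0$. It yields $0=\Delta u(E)\le\int_Ef$, and so $|E|=0$. This proves $|Y|=0$.

For convex $F$, testing with $z_k$ and using (5.2) gives $\|z_k\|_{H^1}^2\le\langle e_k-F'(0),z_k\rangle_{L^2}$. This bounds the sequence, and (a) applies to its weakly convergent subsequences. $\square$

The next result shows that nothing more can be said about the limits.

**Theorem 5.6.** *Let $\bar z$ be balanced and C-stationary. For each of the three schemes, there is an asymptotically stationary sequence which converges to $\bar z$ in $H^1(D)^2$.*

*Proof.* Call $(\bar w,f,g)\in H^1(D)\times L^2(D)^2$ *attainable* if there are $z_k\to(\bar w^+,\bar w^-)$ in $H^1(D)^2$ and $(f_k,g_k)\to(f,g)$ in $L^2(D)^2$ such that $z_k$ is stationary for
$$z\mapsto\int\big(\tfrac12|\nabla z|^2+f_ku+g_kv+W_k(z)\big).$$
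By a diagonal argument, the attainable triples form a closed set. We show that a triple is attainable whenever
$$\Delta\bar w=f\chi_{\{\bar w>0\}}-g\chi_{\{\bar w<0\}}\tag{5.14}$$
and $fg\ge0$ on $\{\bar w=0\}$. The theorem then follows with $e_k:=F'(z_k)+z_k-(f_k,g_k)$.

*Step 1.* Assume (5.14), $f,g\ge0$ on $\{\bar w=0\}$, and $f+g\ge-K|\bar w|$ for some $K>0$. With $\bar z:=(\bar w^+,\bar w^-)$, set
$$\tilde J(z):=\int\big(\tfrac12|\nabla z|^2+fu+gv+K|z-\bar z|^2\big).$$
For $z=(w^+,w^-)$ and $h:=w-\bar w$, (5.14) gives
$$\tilde J(z)-\tilde J(\bar z)=\tfrac12\|\nabla h\|^2_{L^2}+K\|z-\bar z\|_{L^2}^2+\int_{\{w\bar w<0\}}(f+g)|w|+\int_{\{\bar w=0\}}(fw^++gw^-).$$
We have $|z-\bar z|^2\ge h^2/2$, and $|w\bar w|\le h^2/4$ where $w\bar w<0$. So $\bar z$ is the unique minimizer of $\tilde J$ on $\mathbb C$.

Let $z_k$ be a global minimizer of the penalized problem for $\tilde J$. Then $\tilde J(z_k)+\int W_k(z_k)\le\tilde J(\bar z)$. Hence $\{z_k\}$ is bounded, its weak accumulation points are feasible and equal $\bar z$, and $\tilde J(z_k)\to\tilde J(\bar z)$. Thus, $z_k\to\bar z$ strongly. The triple is attainable with $(f_k,g_k):=(f,g)+2K(z_k-\bar z)$.

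*Step 2.* The condition $f+g\ge-K|\bar w|$ can be dropped. Replace $g$ by $\max(g,-f-K|\bar w|)$ on $\{\bar w>0\}$, and replace $f$ by $\max(f,-g-K|\bar w|)$ on $\{\bar w<0\}$. This does not affect (5.14), and the modified functions converge to $f,g$ in $L^2(D)$ as $K\to\infty$.

*Step 3.* In the general case, let $Y:=\{\bar w=0,\ \min(f,g)<0\}$. On this set, $f,g\le0$. Fix $\eta>0$. Vitali's covering theorem, applied at Lebesgue points, provides finitely many disjoint open cubes $Q_i\subset D$ and numbers $a_i,b_i>0$ with
$$\Big|Y\,\triangle\,\bigcup_iQ_i\Big|<\eta,\qquad\sum_i\int_{Q_i}\big(|f+a_i|^2+|g+b_i|^2\big)<\eta.$$
Choose $\phi_i\in C_c^\infty(Q_i;[0,1])$ which equal $1$ on cubes $Q_i'$ with $\sum_i|Q_i\setminus Q_i'|<\eta$. Let $\Theta_i\in C^{1,1}(\mathbb R)$ be a periodic function made of alternating parabolic arcs, with $\Theta_i''=-a_i$ where $\Theta_i>0$ and $\Theta_i''=b_i$ where $\Theta_i<0$. Define
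$$w_s:=\bar w+s^2\sum_i\phi_i\,\Theta_i(x_1/s).$$
As $s\downarrow0$, we have $w_s\to\bar w$ in $H^1(D)$ and $\Delta w_s=\Delta\bar w+\sum_i\phi_i\Theta_i''(x_1/s)+O(s)$. Set
$$(f_s,g_s):=\begin{cases}(\Delta w_s,\,g)&\text{on }\{w_s>0\},\\(f,\,-\Delta w_s)&\text{on }\{w_s<0\},\\(f^+,\,g^+)&\text{on }\{w_s=0\}.\end{cases}$$
By Step 2, $(w_s,f_s,g_s)$ is attainable.

The error $|f_s-f|+|g_s-g|$ vanishes outside $Y\cup\bigcup_iQ_i$. On $Y\cap Q_i'$, it is at most $|f+a_i|+|g+b_i|$. The remaining set has measure less than $2\eta$, and there the error is at most
$$C(|f|+|g|)+\sum_i(|f+a_i|+|g+b_i|)\chi_{Q_i}+O(s).$$
Letting $s\to0$ and then $\eta\to0$, the error tends to zero in $L^2(D)$. By closedness, $(\bar w,f,g)$ is attainable. $\square$

## 6. WHAT DOES SECOND-ORDER INFORMATION ADD?

Assume that $F$ is twice continuously differentiable on $L^2(D)^2$. For $y\in H^1(D)$, let $V(y)$ be the $H^1$-closure of $\{h\in H^1(D)\mid |h|\le C|y|\text{ for some }C\}$. On $V(u_k)\times V(v_k)$, define
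$$\mathcal Q_k(h):=J''(z_k)[h,h]+\int_Dh^\top\nabla^2W_k(z_k)h\,dx.$$
Entries of $\nabla^2W_k$ which do not exist on the coordinate axes are multiplied by zero here. The *Morse index* of $z_k$ is the supremum of the dimensions of subspaces on which $\mathcal Q_k$ is negative definite.

Local minimizers of the penalized problems have index zero. Indeed, if $|h_1|\le C|u_k|$ and $|h_2|\le C|v_k|$, then $z_k+th$ has the sign pattern of $z_k$ for small $|t|$, and $J_k$ is twice differentiable along this line.

**Theorem 6.1.** *Let (B) hold, and let $F$ be twice continuously differentiable on $L^2(D)^2$. Let $\{z_k\}$ be asymptotically stationary with bounded Morse indices, and let $z_k\rightharpoonup z$. Assume that the functions $F'(z_k)-e_k$ are continuous and converge locally uniformly in $D$. Then $z$ is balanced and M-stationary.*

*Proof.* By Theorem 5.5, it remains to show that $Y:=I^{00}\cap\{f<0,\ g<0\}$ is a null set. Suppose that $|Y|>0$.

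*Step 1: localization.* By (3.1), $w\in H^2_{\rm loc}(D)$. Thus, $w$ and $\nabla w$ have $L^2$-Taylor expansions of orders two and one at almost every point, see Section 3.4 of [19]. All their coefficients vanish a.e. on $I^{00}$. Hence, almost every $x_0\in Y$ satisfies
$$r^{-d-2}\int_{B_r(x_0)}\big(|\nabla z|^2+|z|\big)\to0\qquad\text{as }r\downarrow0.\tag{6.1}$$
The operators $F''(z_k)$ are bounded, so $\mathcal Q_k$ is dominated by the local form
$$\mathcal Q_k^0(h):=\int\big(|\nabla h|^2+C|h|^2+h^\top\nabla^2W_k(z_k)h\big).$$
Let $i_0$ bound the indices, and take $i_0+1$ disjoint balls centered at points of $Y$ satisfying (6.1). For each $k$, at least one of them supports no negative direction of $\mathcal Q_k^0$. Along a subsequence, this is always the same ball $B$, with center $x_0$. Write $F'(z)(x_0)=(-a,-b)$ with $a,b>0$. After shrinking $B$, both components of $F'(z_k)-e_k$ are at most $-c$ on $B$ for large $k$.

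By (F2) and (5.2), $\Delta u_k^-\ge c\chi_{\{u_k^->0\}}$ in $B$. So $u_k^-$ is subharmonic and tends to zero locally uniformly in $B$. For $x'$ near $x_0$, let $\psi:=c|\cdot-x'|^2/(2d)$. For large $k$, independent of $x'$, we have $u_k^-\le\psi$ near the boundary of a fixed smaller ball. Testing with $(u_k^--\psi)^+$ gives $u_k^-\le\psi$ inside it. Since $x'$ is arbitrary, we may shrink $B$ and assume $u_k,v_k\ge0$ on $B$. For FB and $\ell_2$, we even have $u_k,v_k>0$ a.e. on $B$, since otherwise $0=\Delta u_k=f_k<0$ on a set of positive measure, or likewise for $v_k$. In all cases,
$$\Delta u_k=f_k\chi_{\{u_k>0\}}+\mu_k\ \text{ on }B,\qquad\mu_k:=\gamma_k\partial_1W(z_k)\chi_{\{u_k>0\}}\ge0.$$

By (6.1) and strong convergence, we can choose $r_k\to0$ with
$$r_k^{-d-2}\int_{B_{2r_k}(x_0)}\big(|\nabla z_k|^2+|z_k|\big)\to0.\tag{6.2}$$
Since $\Delta u_k,\Delta v_k\ge-C$, it follows that $z_k\to0$ and $(f_k,g_k)\to(-a,-b)$ uniformly on $B_{r_k}(x_0)$.

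Fix $0\le\phi_0\in C_c^\infty(B_1(0))$ with $\int\phi_0^2=1$, and let $\phi:=r_k^{-d/2}\phi_0((\cdot-x_0)/r_k)$. We write $\mathbb P$ for the probability measure $\phi^2dx$ and $\mathbb E$ for its expectation. In the rest of the proof, $u,v,\mu$ stand for $u_k,v_k,\mu_k$, and $H_{ij}:=\gamma_k\partial_{ij}W(z_k)$. By (6.2), $\mathbb E\,\Delta u\to0$, and so
$$\mathbb E\mu\le a+o(1),\qquad\mathbb E|\Delta u|\le C.\tag{6.3}$$

*Step 2: a stability inequality.* Integration by parts gives
$$\mathbb E|\nabla^2u|^2=\tfrac12\int|\nabla u|^2\Delta(\phi^2)+\int\Delta u\,\operatorname{div}(\phi^2\nabla u).$$
The function $\operatorname{div}(\phi^2\nabla u)$ vanishes a.e. on $\{u=0\}$, has mean zero, and is bounded in $L^1$. So $\Delta u$ may be replaced by $f_k+\gamma_k\partial_1W(z_k)$ in the last integral, and the contribution of $f_k$ is $o(1)$. Integrating by parts again and adding the identity for $v$, we find
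$$\mathbb E\big[|\nabla^2u|^2+|\nabla^2v|^2+H_{11}|\nabla u|^2+2H_{12}\nabla u\cdot\nabla v+H_{22}|\nabla v|^2\big]\to0.\tag{6.4}$$

For fixed $\varepsilon_1,\varepsilon_2\ge0$, put
$$\psi_1:=\max\big(|\nabla u|,\varepsilon_1\sqrt u\big),\qquad\psi_2:=\max\big(|\nabla v|,\varepsilon_2\sqrt v\big).$$
We claim that $\phi\psi_1\in V(u)$. By truncation, $V(u)$ contains each $H^1$-function whose modulus is dominated by that of one of its elements. The negative part of a one-sided difference quotient of $u$ with step $t$ is at most $u/t$. Letting $t\downarrow0$ shows $\phi(\partial_iu)^\pm\in V(u)$. Hence $\phi\max\big(|\nabla u|,\varepsilon_1(\sqrt{u+s}-\sqrt s)\big)\in V(u)$ for $s>0$. Where the second argument is the larger one, its gradient is bounded by $\varepsilon_1^2/2$. These functions therefore converge weakly in $H^1(D)$ as $s\downarrow0$, and the claim follows.

Now use $\mathcal Q_k^0(\phi\psi_1,-\phi\psi_2)\ge0$. The zero-order term and the terms with derivatives of $\phi$ are $o(1)$, by (6.2) and $\int|\nabla(\phi\psi_1)|^2=\mathbb E|\nabla\psi_1|^2-\int\psi_1^2\phi\Delta\phi$. Subtracting (6.4) and using $H_{12}\ge0$, we obtain
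$$\begin{aligned}&\mathbb E\big[|\nabla^2u|^2-|\nabla\psi_1|^2+|\nabla^2v|^2-|\nabla\psi_2|^2+2H_{12}(\psi_1\psi_2-|\nabla u||\nabla v|)\big]\\&\qquad\le\mathbb E\big[H_{11}(\psi_1^2-|\nabla u|^2)+H_{22}(\psi_2^2-|\nabla v|^2)\big]+o(1).\end{aligned}\tag{6.5}$$

Let $R_u:=|\nabla u|/\sqrt u$, with $R_u:=0$ on $\{u=0\}$, and let $\mathcal K_u:=(|\nabla^2u|^2-|\nabla|\nabla u||^2)^{1/2}$. Then
$$|\nabla^2u|^2-|\nabla\psi_1|^2=\begin{cases}\mathcal K_u^2&\text{on }\{R_u>\varepsilon_1\},\\|\nabla^2u|^2-\varepsilon_1^2R_u^2/4&\text{on }\{R_u\le\varepsilon_1\}.\end{cases}$$
By Lemma 3.5, $|H_{11}|(\psi_1^2-|\nabla u|^2)\le C\varepsilon_1^2\mu$. Taking $(\varepsilon_1,\varepsilon_2)=(0,0)$ and $(\varepsilon,0)$ with $0<\varepsilon\le1$ in (6.5) gives
$$\mathbb E\mathcal K_u^2\to0,\qquad\mathbb E\big[|\Delta u|^2\chi_{\{R_u\le\varepsilon\}}\big]\le C\varepsilon^2+o(1).\tag{6.6}$$

*Step 3: $R_u\to0$ in probability.* For $s>0$, consider the vector field
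$$X:=\frac{\sqrt{u+s}\ \nabla u}{\max(|\nabla u|,\varepsilon\sqrt{u+s})}.$$
Where $|\nabla u|\le\varepsilon\sqrt{u+s}$, we have $\operatorname{div}X=\Delta u/\varepsilon$. Elsewhere, with $\mathbf n:=\nabla u/|\nabla u|$,
$$\operatorname{div}X=\frac{|\nabla u|}{2\sqrt{u+s}}+\frac{\sqrt{u+s}}{|\nabla u|}\big(\Delta u-\mathbf n^\top\nabla^2u\,\mathbf n\big)\ge\frac{|\nabla u|}{2\sqrt{u+s}}-\frac{\sqrt d}\varepsilon\mathcal K_u.$$
Moreover, $\mathbb E\operatorname{div}X\le\int\sqrt{u+s}\,|\nabla(\phi^2)|$. Let $s\downarrow0$, and use (6.2) and (6.6). For $0<\varepsilon'<\varepsilon\le1$, this yields
$$\mathbb E\big[R_u\chi_{\{R_u>\varepsilon\}}\big]\le\frac2\varepsilon\,\mathbb E\big[|\Delta u|\chi_{\{R_u\le\varepsilon\}}\big]+o(1)\le C\frac{\varepsilon'}\varepsilon+C\,\mathbb P(\varepsilon'<R_u\le\varepsilon)^{1/2}+o(1).$$
Let $\pi$ be any weak accumulation point of the laws of $R_u$ on $[0,\infty]$. Sending $k\to\infty$ and then $\varepsilon'\to0$ gives
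$$\int_{(\varepsilon,\infty]}\min(t,1)\,d\pi(t)\le C\,\pi((0,\varepsilon])^{1/2}.$$
Letting $\varepsilon\to0$ shows that $\pi$ is the Dirac measure at $0$. Hence $R_u\to0$ in probability, and (6.6) gives $\Delta u\to0$ in probability. The same holds for $v$.

*Step 4: contradiction.* By (5.1), $(\xi_k,\zeta_k)\to(a,b)$ in probability. We have $\xi_k\le0$ on $\{v=0\}$ and $\zeta_k\le0$ on $\{u=0\}$. So, with probability tending to one, $u,v>0$ and $(\xi_k,\zeta_k)=\nabla W(\gamma_k^{1/(q-1)}z_k)$. By Lemma 3.5,
$$\gamma_k^{1/(q-1)}z_k\to z_*=(u_*,v_*):=(\nabla W)^{-1}(a,b)\qquad\text{in probability}.$$
The matrix $\nabla^2W(z_*)$ has a negative eigenvalue and positive off-diagonal entries. Thus, there are $\eta_1,\eta_2>0$ with
$$\partial_{11}W(z_*)\eta_1^2+\partial_{22}W(z_*)\eta_2^2<2\partial_{12}W(z_*)\eta_1\eta_2.\tag{6.7}$$
Use (6.5) with $\varepsilon_1:=\eta_1/\sqrt{u_*}$ and $\varepsilon_2:=\eta_2/\sqrt{v_*}$. The negative part of $|\nabla^2u|^2-|\nabla\psi_1|^2$ is at most $\varepsilon_1^2\min(R_u,\varepsilon_1)^2/4$, so its expectation tends to zero. By homogeneity and Step 3, the three terms containing $H_{ij}$ converge in probability to the corresponding terms of (6.7).

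The term with $H_{12}$ is non-negative, so Fatou's lemma applies to it. The term with $H_{11}$ is dominated by $C\mu$. Since $0\le\mu\to a$ in probability, (6.3) gives $\mathbb E|\mu-a|\to0$, so the expectation of this term converges. The term with $H_{22}$ is treated alike. In the limit, (6.5) contradicts (6.7). $\square$

We return to the parabolic boundary control problem of [6]. There, $\Gamma$ is the boundary of the spatial domain $\Omega$, and $b,c\in L^\infty(\Gamma)$ distribute the two controls.

**Corollary 6.2.** *Consider problem (OCP) of [6], under Assumption 3.1 of that paper. For one of the three schemes, let $z_k$ be a stationary point of the $k$-th penalized problem.*

(a) *The sequence $\{z_k\}$ is relatively compact in $H^1(0,T)^2$. Each accumulation point $z$ is balanced; in particular, $\sqrt{\lambda_1}u-\sqrt{\lambda_2}v\in H^2(0,T)$. Under (B), $z$ is C-stationary.*

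(b) *Let (B) hold, let the coefficients of the state equation be independent of time, and let the Morse indices be bounded. Then $z$ is M-stationary. Let $p$ be its adjoint state. If neither $t\mapsto\int_\Gamma b\,p(\cdot,t)$ nor $t\mapsto\int_\Gamma c\,p(\cdot,t)$ vanishes identically, then $z$ is S-stationary.*

*Proof.* Since $F$ is convex, (a) is Theorem 5.5. By Lemma 3.3 of [6], the two functions in (b) are the components of $F'(z)$. For time-independent coefficients, $p(\cdot,t)=e^{-(T-t)\mathcal L}(Sz-y_{\rm d})$, where $\mathcal L$ is self-adjoint and bounded below, with form domain $H^1(\Omega)$. Hence $t\mapsto e^{-(T-t)\mathcal L}$ is analytic on $[0,T)$, with values in the bounded operators from $L^2(\Omega)$ to $H^1(\Omega)$.

It follows that $F'(z_k)\to F'(z)$ locally uniformly along the convergent subsequence, and Theorem 6.1 applies. Moreover, both components of $F'(z)$ are analytic. If neither vanishes identically, then $fg\ne0$ a.e. on $I^{00}$, and M-stationarity implies S-stationarity. $\square$

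## 7. EXAMPLES

In all examples, $D=(0,1)$ and $\lambda_1=\lambda_2=1$.

**Example 7.1.** Balance does not follow from strong stationarity or B-stationarity. Let $F(z):=\frac12\big(\int_0^1(u+v)-1\big)^2$. For $s\in(0,1)$, define $z_s=(u_s,v_s)$ by
$$u_s(t):=c_s\Big(1-\frac{\cosh t}{\cosh s}\Big)^+,\qquad v_s(t):=c_s\Big(1-\frac{\cosh(1-t)}{\cosh(1-s)}\Big)^+,$$
where $c_s>0$ is determined by $c_s=1-\int_0^1(u_s+v_s)$. Integration by parts gives
$$J'(z_s)(u,v)=-c_s\Big(u(s)\tanh s+v(s)\tanh(1-s)+\int_s^1u+\int_0^sv\Big).$$
Hence every $z_s$ solves the strong stationarity system of [6].

Let $z\in\mathbb C$ be close to $z_s$. Then $u=0$ on $[\frac{1+s}2,1]$. On $\{u>0\}\cap(s,1)$, we have $v'=0$ and $v_s'\ge c$. Therefore,
$$\max_{[s,1]}u\le\int_s^1|u'|\le C\int_s^1|u'-u_s'|\,|v'-v_s'|\le C\|z-z_s\|_{H^1}^2,$$
and similarly for $v$ on $[0,s]$. By convexity, $J(z)\ge J(z_s)-C\|z-z_s\|_{H^1}^2$. In particular, $J'(z_s)$ is non-negative on the Bouligand tangent cone to $\mathbb C$, *i.e.* $z_s$ is B-stationary.

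However, the one-sided derivatives of $u_s-v_s$ at $s$ are $-c_s\tanh s$ and $-c_s\tanh(1-s)$. So only $z_{1/2}$ is balanced. By Theorem 5.5, no other member of this continuum is the limit of an asymptotically stationary sequence.

The example also shows that the norm used for the residuals matters. Each $z_s$ is a strict local minimizer of $J+2C\|\cdot-z_s\|_{H^1}^2$ on $\mathbb C$. Minimize the penalized version of this functional over a small closed ball. As in Step 1 of the proof of Theorem 5.6, the minimizers converge strongly to $z_s$. They are stationary for $J_k$ up to residuals which tend to zero in the dual of $H^1(D)^2$.

**Example 7.2.** Theorem 6.1 fails without the bound on the index, even for exact stationary points. Let $F(z):=\frac12\|z-(1,1)\|_{L^2}^2$. For each scheme, the constant pair $(s_k,s_k)$ is stationary, where $s_k>0$ solves $2s+\gamma_k\partial_1W(1,1)s^{q-1}=1$. These points converge to $z=0$, where $f=g=-1$. The limit is C-stationary but not M-stationary.

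**Example 7.3.** Condition (B) is sharp, even for local minimizers. If it fails, then the scheme is $\ell_2$, and $\beta_k\ge\theta\alpha_k^3$ along a subsequence for some $\theta>0$. Let $\eta:=\sqrt{\theta/32}$ and $F(z):=\frac12\|z-(\eta,-1)\|_{L^2}^2$. At $z=(A,B)/\alpha_k$ with $B<0$, the zero-order part of the integrand of $\alpha_kJ_k$ equals, up to an additive constant,
$$\frac{A^2+B^2}{\alpha_k}-\eta A+B+\tfrac12(A^-)^2+\tfrac12B^2+\frac{\beta_k}{2\alpha_k^3}A^2B^2.$$
On the strip $|B+1|\le\frac12$, this is at least $\frac\theta8A^2-\eta A+B+\frac12B^2$. Hence it is at least $-\frac7{16}$ on the boundary of the strip, while it equals $-\frac12+\frac1{\alpha_k}$ at $(0,-1)$.

For large $k$, the minimum over the strip is therefore attained at an interior point $(A_k,B_k)$, and these points are bounded. Since $H^1(0,1)\hookrightarrow C([0,1])$, the constant functions $(A_k,B_k)/\alpha_k$ are local minimizers of $J_k$. They converge to $z=0$, where $fg=-\eta<0$. The limit is not C-stationary.

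## 8. CONCLUSIONS

Under Assumption 3.1 and condition (B), the coupled Fischer–Burmeister scheme and the decoupled $\ell_1$- and $\ell_2$-schemes have the same limits of asymptotically stationary sequences, namely the balanced C-stationary points. Convergence to them is strong. The classical sign condition on the biactive set thus survives in $H^1$, and the penalties enforce a condition on the switching set which the known first-order systems do not contain. Under the additional regularity assumptions of Theorem 6.1, bounded Morse indices lead to M-stationary limits.

For the design of algorithms in function space, two rules follow. Residuals should be measured in $L^2$ rather than in the dual of $H^1$. If the two parameters of the $\ell_2$-scheme are steered separately, $\beta_k$ should grow more slowly than $\alpha_k^3$.
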